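\documentclass{article}

\usepackage{mathptmx}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\sloppy

\title{\itshape Independence of the Sample Mean and the Sample Variance without Identical Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n\geq 2$ independent identically distributed observations, the independence of the sample mean and the sample variance characterizes the normal distribution. Without identical distribution a further family is found for every $n$. It consists of discrete normal distributions on the $n$ cyclic shifts of a lattice, with or without added normal noise. The exact distribution of its sample variance is given in terms of $n$--core partitions. Three converse theorems are proved for independent observations, none of them assuming densities or moments. If at least one support is not the whole line, the noiseless members of this family are the only solutions with a non--constant sample variance. If one observation is infinitely divisible, or two have the same distribution, then all are normal with a common, possibly zero, variance, apart from at most one mixture of two such distributions. Finally, for arbitrary distributions, all samples are determined whose mean is independent of every sample central moment. For $n=2$ this solves the original problem completely. For $n\geq 3$ the problem with the variance alone and with full supports remains open in general.
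\end{abstract}

\section{Introduction}
\label{intro}

Exact distributions of the sample variance are known for few non--normal populations. Examples are a mixture of two normal distributions (Hyrenius 1950), the gamma distribution (Royen 2007) and polynomial densities with four observations (Osan 2026). Royen's derivation rests on the independence of the mean and the sample coefficient of variation, which characterizes the gamma family (Laha 1954). Normal theory rests in the same way on the independence of the mean and the sample variance. This leads to the question of which samples admit such a factorization at all.

For identically distributed observations the answer is classical. Geary (1936) and Lukacs (1942) showed under moment conditions that only normal samples have independent mean and variance. Kawata and Sakamoto (1949) and Zinger (1951) removed these conditions. Other measures of dispersion were treated by Anosov (1964) and by Hu and Lin (2021); see also chapter~4 in Kagan, Linnik and Rao (1973). Identical distribution is not needed in the Darmois--Skitovich theorem on two linear forms, and one might expect the same here. Kruglov (2013) obtained normality when it is replaced by the infinite divisibility of all observations together with moment conditions. It is shown below that in general the answer is different, and that it involves theta functions.

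Now let $X_1,\ldots,X_n$, $n\geq 2$, be independent real random variables with arbitrary distributions, and put
\begin{equation}
Y=\sum_{i=1}^n X_i,\qquad \bar X=Y/n,\qquad Q=(n-1)S^2=\sum_{i=1}^n (X_i-\bar X)^2 .
\end{equation}
The sample central moments are $V_k=n^{-1}\sum_i (X_i-\bar X)^k$. The \emph{ordered residuals} are the numbers $X_i-\bar X$ in increasing order. A \emph{random residual} is
\begin{equation}
R=X_I-\bar X,
\end{equation}
where $I$ is uniform on $\{1,\ldots,n\}$ and independent of the sample.

The non--normal solutions are constructed in section~\ref{sec:2}, together with the distribution of their sample variance. The main results are the converse statements. Theorems~\ref{th:gap} and~\ref{th:id} assume only the independence of $\bar X$ and $S^2$, but restrict the distributions. Theorem~\ref{th:all} imposes nothing on the distributions, but uses all the $V_k$. The case left open is described at the end of section~\ref{sec:4}. All proofs are collected in the appendix.

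Throughout, $\cE$ denotes expectation, $G_\alpha$ is the cdf of the gamma distribution of order $\alpha$ with unit scale, and $\kappa=1-1/n$. Constants count as normal variables, and ``mgf'' stands for moment generating function.

\section{The distribution of the sample variance in cyclic samples}
\label{sec:2}

Three kinds of discrete samples $A_1,\ldots,A_n$ of independent variables are needed. The order of the variables is irrelevant.

A \emph{constant sample} consists of $n$ arbitrary constants.

In a \emph{two--point sample}, $n-1$ variables are constants with arithmetic mean $c$. The remaining one takes the two values $c\pm d$, $d>0$, with arbitrary positive probabilities. The sample is \emph{equidistant} if the $n+1$ values form an arithmetic progression with end points $c\pm d$. For $n=2$ this is always the case.

A \emph{cyclic sample} has real parameters $a,\mu$ and positive parameters $h,\beta$, common to all variables, and
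\begin{equation}
\label{eq:cyc}
\Pr\{A_j=x\}=C_j\exp\left(-\beta(x-\mu)^2\right),\qquad x\in a+h\,(j/n+\bZ),\quad j=1,\ldots,n,
\end{equation}
with normalizing constants $C_j$.

A \emph{smoothing} of a sample $(A_i)$ is a sample distributed as
\begin{equation}
X_i=A_i+\sigma N_i,\qquad \sigma\geq 0,
\end{equation}
where the $N_i$ are standard normal and independent of each other and of $(A_i)$.

Constant and two--point samples are elementary solutions, since their sample variance is constant. Cyclic samples are less obvious. Let $c_n(m)$ be the number of $n$--cores of size $m$, that is, of partitions of $m$ with no hook length divisible by $n$. By Garvan, Kim and Stanton (1990),
\begin{equation}
\label{eq:core}
C(q):=\sum_{m=0}^\infty c_n(m)q^m=\prod_{k=1}^\infty\frac{(1-q^{nk})^n}{1-q^k}
=\sum_{l\in\bZ^n,\ \sum l_j=0} q^{\nu(l)},
\end{equation}
where $\nu(l)=\frac n2\sum_j l_j^2+\sum_j j\,l_j$.

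\begin{theorem}
\label{th:suff}
In every smoothing of a constant, a two--point or a cyclic sample, $\bar X$ and $S^2$ are independent. If the underlying sample is constant, equidistant or cyclic, then $\bar X$ is even independent of the vector of ordered residuals.

For the cyclic sample (\ref{eq:cyc}) put $q=\exp(-2\beta h^2/n)$. Then
\begin{equation}
\label{eq:law}
\Pr\{Q=q_m\}=\frac{c_n(m)\,q^m}{C(q)},\qquad
q_m=\frac{h^2}{n}\left(\frac{n^2-1}{12}+2m\right),\quad m=0,1,\ldots
\end{equation}
For its smoothing with $\sigma>0$, the cdf of $Q$ is the probability mixture
\begin{equation}
\label{eq:mix}
\Pr\{Q\leq z\}=\sum_{k=0}^\infty\left(\sum_{m=0}^\infty \frac{c_n(m)\,q^m}{C(q)}\,
e^{-\lambda_m}\frac{\lambda_m^k}{k!}\right)G_{(n-1)/2+k}\left(\frac z{2\sigma^2}\right),
\quad \lambda_m=\frac{q_m}{2\sigma^2}.
\end{equation}
\end{theorem}

\paragraph{Remark:}
For $\sigma>0$, Poisson summation shows that the density of $X_j$ in a smoothed cyclic sample is proportional to
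\begin{equation}
\exp\left(-\frac{(x-\mu)^2}{2\sigma^2+1/\beta}\right)
\left(1+2\sum_{k=1}^\infty\rho^{k^2}\cos\left(k\Bigl(\omega x+\delta-\frac{2\pi j}{n}\Bigr)\right)\right).
\end{equation}
Here $\rho=\exp(-\pi^2/(Bh^2))$, $\omega=\pi/(\sigma^2Bh)$ and $B=\beta+1/(2\sigma^2)$, and the phase $\delta$ does not depend on $j$. These densities are positive, analytic and not normal. As $h\to0$, their ratios to one common normal density tend uniformly to~$1$. Thus the Geary--Lukacs theorem fails, for every $n$, under arbitrarily small departures from identical distribution.

\section{Independence of the mean and the variance}
\label{sec:3}

The first converse covers every sample containing an observation that is integer valued, or bounded on one side, or misses some interval.

\begin{theorem}
\label{th:gap}
Let $X_1,\ldots,X_n$, $n\geq2$, be independent, and suppose that the support of at least one $X_i$ is not the whole real line. Then $\bar X$ and $S^2$ are independent if and only if the sample is a constant, a two--point or a cyclic sample.
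\end{theorem}

In particular, if $S^2$ is not constant, a single gap in a single support forces all $n$ supports to be lattices with a common span. It also forces the shifts $j/n$ and the normal weights in (\ref{eq:cyc}).

The second converse shows how little of the classical hypotheses is needed to exclude the cyclic samples.

\begin{theorem}
\label{th:id}
Let $X_1,\ldots,X_n$, $n\geq2$, be independent. Suppose that one of them is infinitely divisible, or that two of them have the same distribution. Then $\bar X$ and $S^2$ are independent if and only if the sample is a smoothing of a constant or a two--point sample.
\end{theorem}

Thus all observations are normal with the same variance, with at most one exception. The exception is a mixture of two normal distributions with this variance. The classical theorem is the case in which all distributions coincide.

\section{Independence of the mean and all central moments}
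\label{sec:4}

\begin{theorem}
\label{th:all}
For independent random variables $X_1,\ldots,X_n$, $n\geq2$, with arbitrary distributions, the following statements are equivalent.
\begin{enumerate}
\item[(a)] For each $k\geq2$, $\bar X$ is independent of $V_k$.
\item[(b)] $\bar X$ is independent of the random residual $R$.
\item[(c)] $\bar X$ is independent of the vector of ordered residuals.
\item[(d)] The sample is a smoothing of a constant, an equidistant two--point or a cyclic sample.
\end{enumerate}
\end{theorem}

For $n=2$ the ordered residuals are $\pm S/\sqrt2$. Hence (d) lists all pairs of independent random variables for which $X_1+X_2$ and $|X_1-X_2|$ are independent.

\paragraph{Remarks:}
For $n=2$ the functional equation (\ref{eq:fe}) behind theorem~\ref{th:all} is an addition formula of the kind studied by Rochberg and Rubel (1992) and Bonk (1994). Their results are not used here.

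It is natural to conjecture that the smoothings in theorem~\ref{th:suff} are the only samples with independent $\bar X$ and $S^2$. This is not proved here. By the three converse theorems, any further example would need $n\geq3$ and pairwise different distributions, all with full support and none infinitely divisible. Its mean would also have to depend on some $V_k$ with $k\geq3$. The corresponding extension of Laha's theorem is not treated.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\paragraph{\it Proof of theorem \ref{th:suff}.}
Consider first $\sigma=0$. In a two--point sample,
\begin{equation}
\label{eq:split}
Q=Q'+\kappa\,(X_1-\bar X')^2
\end{equation}
is constant. Here $X_1$ is the non--constant variable, and $Q'$ and $\bar X'$ are formed from $X_2,\ldots,X_n$. The identity (\ref{eq:split}) itself holds for every sample. In the equidistant case the two possible sets of values are translates of each other, so the ordered residuals are constant too.

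For a cyclic sample, an affine transformation reduces the supports to $j+n\bZ$. An outcome is then a set $\{k_1,\ldots,k_n\}$ of integers forming a complete system of residues modulo $n$. Its mean $\bar k$ lies in $(n+1)/2+\bZ$. Adding $1$ to all elements is a bijection of the outcomes which raises $\bar k$ by $1$ and preserves the ordered residuals. Therefore the pair consisting of $\bar k$ and the ordered residuals determines the outcome and ranges over a product set. The probability of an outcome is proportional to
\[
\exp\left(-n\beta(\bar k-\mu)^2\right)\exp(-\beta Q),
\]
with the transformed parameters. This proves the independence.

The outcomes with $\bar k=(n+1)/2$ are $k_j=j+nl_j$ with $\sum l_j=0$. For them
\begin{equation}
\label{eq:nu}
Q=\frac{n(n^2-1)}{12}+2n\,\nu(l),\qquad
2\nu(l)=\sum_{j=1}^n\left(nl_j^2+(2j-n-1)l_j\right).
\end{equation}
Rescaling by $h/n$ and using (\ref{eq:core}) gives (\ref{eq:law}).

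Now let $\sigma>0$. The mean $\bar N$ is independent of the vector $(N_i-\bar N)$, which is exchangeable and rotation invariant in the hyperplane $\sum x_i=0$. Given $(A_i)$ and $\bar N$, the variable $Q/\sigma^2$ is therefore non--central $\chi^2_{n-1}$ with parameter $Q(A)/\sigma^2$. Likewise, the conditional distribution of the ordered residuals depends only on the ordered residuals of $(A_i)$. Both independence statements follow. Formula (\ref{eq:mix}) is the Poisson expansion of the non--central $\chi^2$ distribution. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{th:gap}.}
Sufficiency is contained in theorem~\ref{th:suff}. Assume that $\bar X$ and $Q$ are independent. Let $\cA_i$ and $\cB$ be the supports of $X_i$ and $\bar X$, and call a point $a\in\prod\cA_i$ a configuration. The support of $(\bar X,Q)$ is the closure of the set of pairs $(\bar a,Q(a))$. By independence it equals $\cB\times\mathrm{supp}\,Q$. Put $q_0=\min\mathrm{supp}\,Q$. Minimizing
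\begin{equation}
\label{eq:pyth}
\sum_i(a_i-x)^2=Q(a)+n(\bar a-x)^2
\end{equation}
over all configurations gives
\begin{equation}
\label{eq:dist}
\sum_i\mathrm{dist}(x,\cA_i)^2=q_0+n\,\mathrm{dist}(x,\cB)^2,\qquad x\in\bR .
\end{equation}

\emph{Step 1: constant $Q$.} The mixed difference of $Q$ for increments $d,d'$ in two different coordinates is $-2dd'/n$. So if $Q$ is constant, at most one $\cA_i$ has more than one point. By (\ref{eq:split}) the sample is then a constant or a two--point sample.

Suppose that $\cB$ is bounded above. Configurations whose means tend to $\max\cB$ converge to $(\max\cA_i)_i$. Thus only one value of $Q$ can be paired with $\max\cB$ in the support, and $Q$ is constant. The same holds if $\cB$ is bounded below. From now on $Q$ is not constant, so $\cB$ is unbounded in both directions.

\emph{Step 2: the supports are discrete.} If $q_0=0$, then (\ref{eq:dist}) gives $\cB\subset\cA_i$ for all $i$. With any two points $b,b'$, the set $\cB$ then contains $((n-1)b+b')/n$. So $\cB$ has no gap and all supports equal $\bR$, contrary to the hypothesis. Hence $q_0>0$.

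Let $x\in\cB$, and choose points $a_i\in\cA_i$ nearest to $x$. By (\ref{eq:pyth}) and (\ref{eq:dist}), $\bar a=x$. Since this holds for every choice, the nearest points are unique. The set $J=\{i:a_i\neq x\}$ is not empty, and $\sum_{i\in J}(a_i-x)=0$. For $i\in J$ and small $\epsilon\neq0$, the point $a_i$ is also nearest to $x+\epsilon$. Therefore
\[
\sum_i\mathrm{dist}(x+\epsilon,\cA_i)^2\geq\sum_{i\in J}(a_i-x-\epsilon)^2=q_0+|J|\epsilon^2>q_0,
\]
and $x+\epsilon\notin\cB$. So the closed set $\cB$ is an increasing sequence $(b_m)_{m\in\bZ}$ without finite accumulation point. Each $\cA_i$ is locally finite too, because a translate of it lies in $n\cB$.

\emph{Step 3: the supports are shifted lattices.} Put $t_m=(b_m+b_{m+1})/2$. For $t_{m-1}<x<t_m$, by (\ref{eq:pyth}) and (\ref{eq:dist}), every configuration of points nearest to $x$ has mean $b_m$ and $Q=q_0$. So this configuration is unique throughout the interval, and hence constant on it. Call it $a(m)$.

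At $t_m$ some coordinates move to the next point of their supports. Exactly one does, since otherwise some configuration would have its mean strictly between $b_m$ and $b_{m+1}$. Thus the midpoints of the bounded gaps of $\cA_1,\ldots,\cA_n$ are exactly the $t_m$. Each $t_m$ belongs to one gap only, and this gap has length $n(b_{m+1}-b_m)$. If only one support had more than one point, every configuration would be some $a(m)$ and $Q$ would be constant. So at least two supports have bounded gaps.

The next argument is the usual one for equality in $|\cA+\cA'|\geq|\cA|+|\cA'|-1$; see Nathanson (1996), chapter~1. Let $(u,u+g)$ be a gap of $\cA_i$ and $(v,v+g')$ a gap of $\cA_j$, $i\neq j$. Choose $l<m$ such that both midpoints lie between $b_l$ and $b_m$. Consider paths from $a(l)$ to $a(m)$ in which each step raises one coordinate to the next point of its support. Every such path has $m-l$ steps, and its means increase strictly within $\cB$. So after $r$ steps the mean is $b_{l+r}$, whatever the path. There are two paths which agree up to a configuration with $a_i=u$, $a_j=v$, and then raise the $i^{\rm th}$ and the $j^{\rm th}$ coordinate respectively. Hence $g=g'$.

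Consequently all bounded gaps have the same length $h$, and the $t_m$ form a progression with difference $h/n$. They fill $n$ residue classes modulo $h$, whereas the midpoints of a single $\cA_i$ lie in one class. So each $\cA_i$ supplies one complete class. After relabelling and an affine transformation, $\cA_j=j+n\bZ$.

\emph{Step 4: the weights.} For $k\equiv j \pmod n$ put $w_k=\Pr\{X_j=k\}>0$. In the last sum in (\ref{eq:nu}), a term with $l_j\neq0$ is at least $1$. It equals $1$ only for $j=1$, $l_1=1$ and for $j=n$, $l_n=-1$. A non--zero $l$ has at least two non--zero entries. So $\nu=0$ and $\nu=1$ are each attained by exactly one $l$. For the mean $k+(n+1)/2$ the corresponding outcomes are
\[
\{k+1,\ldots,k+n\}\qquad\mbox{and}\qquad\{k+1,\ldots,k+n\}\cup\{k,\,k+n+1\}\setminus\{k+1,\,k+n\}.
\]
By independence, the ratio of their probabilities does not depend on $k$:
\[
\frac{w_k\,w_{k+n+1}}{w_{k+1}\,w_{k+n}}=e^{-2n\beta},\qquad k\in\bZ,
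\]
for some real $\beta$. Hence $\log(w_{k+1}/w_k)+2\beta k$ has period $n$. It follows that $\log w_k=-\beta k^2+\theta k+\gamma_k$ with a constant $\theta$ and a sequence $\gamma_k$ of period $n$. Summability gives $\beta>0$, and this is (\ref{eq:cyc}). \hfill$\Box$\\

For the remaining proofs put
\[
M_i(z)=\cE\, e^{zX_i},\qquad \Phi=\prod_iM_i,\qquad p_i=M_i'/M_i,\qquad \bar p=n^{-1}\sum_ip_i .
\]
The identity (\ref{eq:ric}) below is the differential equation of Lukacs (1942), written for unequal distributions.

\begin{lemma}
\label{lem}
Let $\bar X$ be independent of $Q$ or of $R$. Then the $M_i$ are entire of order at most $2$, and
\begin{equation}
\label{eq:ric}
\kappa\sum_ip_i'+\sum_i(p_i-\bar p)^2=\cE Q
\end{equation}
holds as an identity of meromorphic functions. On $\bR$ the functions $p_i'$ and $p_i-p_j$ are bounded. The $M_i$ have no zeros in some strip $|\mathrm{Im}\,z|<\eta$.
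\end{lemma}

\paragraph{\it Proof.}
Under either hypothesis there is a constant $C$ with
\[
\Pr\left\{\max_i|X_i-\bar X|>C\,\Big|\,\bar X\right\}\leq\frac12\qquad\mbox{a.s.}
\]
Enlarge $C$ so that $\Pr\{\sum_{j\neq i}X_j\geq-C\}\geq1/2$ for all $i$. With $T(x)=\max_i\Pr\{X_i>x\}$ we get
\[
T(nx+C)\leq2\Pr\{\bar X>x\}\leq4\,T(x-C)^n .
\]
Choose $x_0>0$ with $4T(x_0)\leq e^{-1}$, and put $x_{k+1}=nx_k+(n+1)C$. Then $4T(x_{k+1})\leq(4T(x_k))^n$. So $T(x_k)\leq\exp(-n^k)$, while $x_k=O(n^k)$. The left tails are treated in the same way. Hence all $M_i$ are finite near $0$.

Let $D$ be the interval of real $\theta$ with $\Phi(\theta)<\infty$. For $\theta\in D$, weight the joint distribution by $e^{\theta Y}/\Phi(\theta)$. The $X_i$ remain independent. The statistic $Q$, respectively $R$, keeps its distribution and remains independent of $\bar X$. The first part of the proof applies to the weighted sample, so $D$ is open.

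Under this weighting $X_i$ has mean $p_i(\theta)$ and variance $p_i'(\theta)$. The expectation $\cE Q=n\,\cE R^2$ is unchanged. This is (\ref{eq:ric}) on $D$. All its terms are non--negative there, so $p_i'$ and $p_i-p_j$ are bounded. By Fatou's lemma a finite end point of $D$ would belong to $D$. Therefore $D=\bR$.

The bound on $p_i'$ gives $|M_i(z)|\leq M_i(\mathrm{Re}\,z)\leq\exp(C'(1+|z|^2))$, and (\ref{eq:ric}) extends by analytic continuation. Finally, $y\mapsto M_i(x+iy)/M_i(x)$ is a characteristic function with variance $p_i'(x)$. Its modulus is at least $1-y^2p_i'(x)/2$. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{th:id}.}
Again only necessity has to be shown.

\emph{Step 1: one observation is normal.} If $X_1$ is infinitely divisible, its entire mgf has no zeros (Lukacs 1970, section~8.4). Suppose instead that $X_1$ and $X_2$ have the same distribution and that $M_1$ has a zero. For $\mathrm{Re}\,s>0$ put
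\[
M_i(z,s)=\cE\exp(zX_i-sX_i^2),\qquad\mbox{so that}\qquad \partial_sM_i=-\partial_z^2M_i .
\]
The common zeros of $M_i$ and $\partial_zM_i$ are isolated. Otherwise, since no $M_i(\cdot,s)$ vanishes identically, there would be a local factorization $M_i=(z-\zeta(s))^mg$ with $m\geq2$ and $g\neq0$. Then $\partial_z^2M_i$ would vanish along $z=\zeta(s)$ to order exactly $m-2$, and $\partial_sM_i$ to order at least $m-1$, which is impossible.

Hence there are arbitrarily small $s>0$ for which all $M_i(\cdot,s)$ have only simple zeros. By Hurwitz's theorem we may assume that $M_1(\cdot,s)=M_2(\cdot,s)$ has a zero $a$. Since $\sum X_i^2=Q+Y^2/n$, weighting by $\exp(-s\sum X_i^2)$ preserves the independence of the $X_i$ and that of $Y$ and $Q$. So (\ref{eq:ric}) holds for the weighted sample. If $r\geq2$ of its mgfs vanish at $a$, the coefficient of $(z-a)^{-2}$ in (\ref{eq:ric}) is
\[
-\kappa r+r-r^2/n=r(1-r)/n\neq0,
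\]
a contradiction.

In both cases $M_1$ has no zeros. By lemma~\ref{lem} and Hadamard's factorization theorem, $X_1$ is normal, with variance $\sigma^2$, say. For $\sigma=0$ the assertion follows from theorem~\ref{th:gap}. So let $\sigma>0$ and, after a common translation, $\cE X_1=0$. Put
\[
\psi_j(z)=M_j(z)\,e^{-\sigma^2z^2/2},\qquad\Psi=\prod_j\psi_j .
\]
As $p_j-p_1$ is bounded, $|\log\psi_j(x)|\leq C|x|$ on $\bR$. It remains to remove the normal component from every $X_j$.

\emph{Step 2: $\Psi$ is an mgf.} Let $0<\tau<1/(2\sigma^2)$. With $N$ standard normal, $\cE e^{\tau X_j^2}=\cE M_j(\sqrt{2\tau}N)<\infty$. Hence $\cE e^{\tau Q}<\infty$. Weighting by $e^{\tau Q}$ does not change the distribution of $Y$. By (\ref{eq:split}), under this weighting $X_1$ is conditionally normal given $X_2,\ldots,X_n$, with the constant variance $v=(\sigma^{-2}-2\kappa\tau)^{-1}$. So $\Phi(z)e^{-vz^2/2}$ is an mgf.

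As $\tau\uparrow1/(2\sigma^2)$ we have $v\uparrow n\sigma^2$. By the continuity theorem for mgfs, $\Psi$ is the mgf of some variable $W$. It is bounded, because $\Psi(x)\leq e^{nC|x|}$.

Thus $\Psi$ is of exponential type, and the zeros of $\psi_j$ are among those of $\Psi$. Hadamard's theorem gives $\psi_j(z)=e^{\alpha_jz^2}g_j(z)$ with real $\alpha_j$ and $g_j$ of order at most~$1$. By the minimum modulus estimate for canonical products (Titchmarsh 1939, chapter~8), $|\log|g_j(x)||\leq x^{3/2}$ for some arbitrarily large $x$. Hence $\alpha_j=0$, and $\psi_j$ has order at most~$1$.

\emph{Step 3: each $\psi_j$ is an mgf.} Let $\langle\cdot\rangle$ denote the average over the unit vectors $\theta$ with $\sum\theta_j=0$. The average $\langle\exp(r\sum\theta_jX_j)\rangle$ is a power series in $r^2Q$ with positive coefficients. By independence, $\langle\prod_jM_j(z+r\theta_j)\rangle$ is therefore $\Phi(z)$ times a function of $r$. Since $\sum(z+r\theta_j)^2=nz^2+r^2$, also
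\begin{equation}
\label{eq:sph}
\Bigl\langle\prod_j\psi_j(z+r\theta_j)\Bigr\rangle=\Psi(z)\,m(r)
\end{equation}
with some function $m$.

As the order of $\psi_j$ is less than $2$, the heat series
\[
U_j(z,t)=\sum_{k=0}^\infty\frac{t^k}{k!}\,\psi_j^{(2k)}(z)
\]
is entire in $(z,t)$. For real $t$ and $s>0$ it satisfies $U_j(z,t+s)=\cE\,U_j(z+\sqrt{2s}N,t)$. Let $t>0$, write $\prod_jU_j(x,t)=\cE\prod_j\psi_j(x+\sqrt{2t}N_j)$, and split $N_j=\bar N+(N_j-\bar N)$. By (\ref{eq:sph}), this product is a function of $t$ times
\[
K(x,t)=\cE\,\Psi(x+\sqrt{2t}\bar N)=\cE\exp(xW+tW^2/n).
\]
The last expression is entire, and positive for all real $x,t$. By analytic continuation,
\[
K(0,t)\prod_jU_j(x,t)=K(x,t)\prod_jU_j(0,t),\qquad (x,t)\in\bR^2 .
\]
If some $U_j$ vanished at a real point $(x_0,t_0)$, then $\prod_jU_j(\cdot,t_0)$ would vanish identically. So would one of its factors, and with it one of the $\psi_j$, which is absurd. Hence $U_j>0$ on $\bR^2$.

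We conclude as in Widder's (1963) representation of positive solutions of the heat equation for negative times. For $t>0$,
\[
\psi_j(z)\,e^{z^2/(4t)}=(4\pi t)^{-1/2}\int e^{zu/(2t)}\,e^{-u^2/(4t)}\,U_j(u,-t)\,du
\]
is an mgf. Letting $t\to\infty$ shows that $\psi_j$ is the mgf of some variable $A_j$, which is bounded. Take the $A_j$ independent. Then $(X_j)$ is a smoothing of $(A_j)$, and $A_1=0$.

Expanding (\ref{eq:sph}) in $r$ shows that all joint moments of $\bar A$ and $Q(A)$ factorize. These bounded variables are therefore independent. By theorem~\ref{th:gap}, $(A_j)$ is a constant or a two--point sample. \hfill$\Box$

\paragraph{\it Proof of theorem \ref{th:all}.}
Theorem~\ref{th:suff} shows that (d) implies (c), and (c) obviously implies (a).

Assume (a). By lemma~\ref{lem}, $R$ has a finite mgf. Moreover $\cE(R^k|\bar X)=\cE(V_k|\bar X)=\cE R^k$ for all $k\geq1$, where $V_1=0$. Since the distribution of $R$ is determined by its moments, (b) follows.

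Now assume (b), and let $P$ be the mgf of $R$. It is entire by lemma~\ref{lem}. Computing $\cE\exp((z+y/n)Y+yR)$ in two ways gives
\begin{equation}
\label{eq:fe}
\sum_{i=1}^nM_i(z+y)\prod_{j\neq i}M_j(z)=n\,\Phi(z+y/n)\,P(y)
\end{equation}
for all complex $z,y$. If $\Phi$ has no zeros, all $X_i$ are normal by Hadamard's theorem. Their variances are equal because the $p_i-p_j$ are bounded, and (d) holds. So suppose that $\Phi$ has zeros. Denote the zero sets of $M_i$, $\Phi$ and $P$ by $Z_i$, $Z$ and $\cN$.

\emph{Step 1: a relation between the zeros.} Put $z=a\in Z$ in (\ref{eq:fe}). The right side is not identically zero in $y$. So exactly one $M_i$ vanishes at $a$, and
\[
M_i(a+y)\prod_{j\neq i}M_j(a)=n\,\Phi(a+y/n)\,P(y).
\]
If $a$ has multiplicity $m$, the coefficients of $y^m$ give $1=n^{1-m}$, so $m=1$. Thus the $Z_i$ are disjoint, all zeros of $\Phi$ are simple, and
\begin{equation}
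\label{eq:zeros}
Z_i-a\ \mbox{ is the disjoint union of }\ n(Z-a)\ \mbox{ and }\ \cN,\qquad a\in Z_i .
\end{equation}
Each $Z_i$ is invariant under conjugation, and $\eta=\inf_{a\in Z}|\mathrm{Im}\,a|$ is positive by lemma~\ref{lem}.

If $\cN$ were empty, (\ref{eq:zeros}) would give $a+(\bar a-a)/n\in Z$ for every $a\in Z$, where $\bar a$ is the complex conjugate. This point has imaginary part $(1-2/n)\,\mathrm{Im}\,a$, which contradicts the definition of $\eta$. So $\cN$ is not empty.

\emph{Step 2: the zeros form cosets.} Let $\Lambda$ be the group of all $y$ with $Z_i+y=Z_i$ for every $i$. We first show $\cN\subset\Lambda$. Let $y\in\cN$. By (\ref{eq:zeros}), $Z_i+y\subset Z_i$. For $a\in Z_i$ apply (\ref{eq:zeros}) at the point $a+y\in Z_i$. This gives $a-(n-1)y\in Z_i$. Adding $y$ another $n-2$ times yields $a-y\in Z_i$. Hence $y\in\Lambda$.

Next let $a\in Z_i$ and $b\in Z$, and suppose that $x=n(b-a)$ is not in $\Lambda$. Take $y\in\cN$. Then $x+y$ lies in $Z_i-a$ but not in $\cN$. So it lies in $n(Z-a)$, that is, $b+y/n\in Z$. Hence $y\in n(Z-b)$, contrary to the disjointness in (\ref{eq:zeros}) at $b$. Therefore $n(Z-a)\subset\Lambda$.

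By (\ref{eq:zeros}) it follows that $Z_i=a+\Lambda$ and $n(Z-a)=\Lambda\setminus\cN$. Thus $\Gamma=Z-a$ does not depend on $a\in Z$. So $\Gamma$ is a discrete group, $n\Gamma\subset\Lambda\subset\Gamma$, and the non--empty $Z_i$ are the cosets of $\Lambda$ contained in $Z$.

The set $\mathrm{Im}\,Z$ is a symmetric coset of the group $\mathrm{Im}\,\Gamma$ at distance $\eta$ from $0$. Hence it equals $\eta(2\bZ+1)$. Taking $a\in Z$ with $\mathrm{Im}\,a=\eta$ gives $2i\eta=a-\bar a\in\Lambda$. Therefore
\[
\Gamma=(\Gamma\cap\bR)+2i\eta\bZ,\qquad\Lambda=(\Lambda\cap\bR)+2i\eta\bZ .
\]

\emph{Step 3: the case $\Gamma\cap\bR=\{0\}$.} Here only one $Z_i$ is non--empty, say $Z_1=x_0+i\eta(2\bZ+1)$ with real $x_0$. Put $h=\pi/\eta$. By Hadamard's theorem, $M_1(z)/\cosh(h(z-x_0)/2)$ and $M_2,\ldots,M_n$ are exponentials of real polynomials of degree at most $2$. Their quadratic coefficients are equal, since the $p_i-p_j$ are bounded. They are non--negative, since $M_2$ is an mgf. So $(X_i)$ is a smoothing of a sample in which $A_1$ takes two values $x,x+h$ and the other $A_j$ are constants.

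Because $(z+y)^2+(n-1)z^2=n(z+y/n)^2+\kappa y^2$, the normal factors can be cancelled in (\ref{eq:fe}). Hence $(A_i)$ satisfies (b) too, and its two outcomes have the same ordered residuals. With $F(y)=\sum_{j\geq2}e^{A_jy}$ this means
\[
\left(e^{xy}+F(y)\right)e^{hy/n}=e^{(x+h)y}+F(y),\qquad\mbox{that is,}\qquad
F(y)=\sum_{j=1}^{n-1}e^{(x+jh/n)y}.
\]
So $(A_i)$ is an equidistant two--point sample.

\emph{Step 4: the case $\Gamma\cap\bR\neq\{0\}$.} Now $\Lambda\cap\bR=L\bZ$ and $\Gamma\cap\bR=(L/k)\bZ$, where $L>0$ and $k\leq n$ is the number of non--empty $Z_i$. Put $c=\pi/(2\eta L)$ and consider Jacobi's theta function
\[
\vartheta(z)=\sum_{m\in\bZ}\exp\left(-c(z-mL)^2\right).
\]
It has order $2$ and period $L$, and it is positive on $\bR$. Its zeros are simple and form the set $L/2+i\eta+\Lambda$. Furthermore $\vartheta(z+2i\eta)=\exp(4c\eta^2-2\pi iz/L)\,\vartheta(z)$. By Hadamard's theorem, after relabelling,
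\[
M_j(z)=\exp(\alpha z^2+\beta_jz+\gamma_j)\cdot
\left\{\begin{array}{ll}\vartheta(z-x_j),&j\leq k,\\ 1,&j>k,\end{array}\right.
\qquad x_j=x_0+jL/k,
\]
with real constants. The coefficient $\alpha$ is common, again because the $p_i-p_j$ are bounded.

Replace $z$ by $z+2i\eta m$, $m\in\bZ$, in (\ref{eq:ric}). The $p_j'$ are unchanged. The difference $p_j-\bar p$ changes by $-(2\pi im/L)(1-k/n)$ for $j\leq k$, and by $(2\pi im/L)\,k/n$ for $j>k$. The coefficient of $m^2$ is $-(2\pi/L)^2k(n-k)/n$, and it must vanish. Hence $k=n$.

We have
\[
\vartheta(z-x_j)=e^{-cz^2}\sum_{x\in x_j+L\bZ}e^{-cx^2+2cxz}.
\]
The sum is proportional to the mgf $M_j^0$ of a variable on the lattice $2c(x_j+L\bZ)$ with weights $\exp(-u^2/(4c))$ at the points $u$. These $n$ variables form a cyclic sample with $h=2cL$. Thus
\[
M_j(z)=\exp\left((\alpha-c)z^2+\beta_jz\right)M_j^0(z).
\]
By theorem~\ref{th:suff} and lemma~\ref{lem}, the logarithmic derivatives $p_j^0$ of the $M_j^0$ also satisfy an identity (\ref{eq:ric}). Subtracting the two identities shows that $\sum_j(\beta_j-\bar\beta)\,p_j^0$ is constant, where $\bar\beta$ is the mean of the $\beta_j$. The $p_j^0$ have their poles on the disjoint non--empty sets $Z_j$, so all $\beta_j$ are equal.

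Finally, $|M_j^0(2\pi i/h)|=1$ and $|M_j(2\pi i/h)|\leq1$ imply $\alpha\geq c$. So $(X_j)$ is a smoothing of a cyclic sample with $\sigma^2=2(\alpha-c)$, which is (d). \hfill$\Box$

\end{document}
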